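# Optimal forgetting places the oldest memory at the edge of chaos

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attractor network that keeps learning has to let old memories fade. Using a non-rigorous dynamical mean field theory (DMFT), Pereira-Obilinovic, Aljadeff and Brunel predicted that fading memories become chaotic. They found numerically that sparse networks of tanh units with exponential forgetting hold about 0.18 memories per incoming connection. Here we determine, for a general forgetting kernel, the best capacity reachable with any odd monotone transfer function, and we prove matching upper and lower bounds. The optimal transfer function has an explicit form and strictly outperforms tanh at every gain. In any family of networks that approaches the optimum, the oldest memory approaches the edge of chaos. Exponential forgetting is optimal among log-convex kernels, whereas an online rule with several variables per synapse brings the capacity arbitrarily close to the sharp limit 1. We also prove that the DMFT is exact for every diverging in-degree that is small compared with the network size. For sigmoidal units, each age carries at most one memory state, and the autocorrelation of chaotic states decreases with age at every time lag.

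## I. INTRODUCTION

In attractor networks, learning turns patterns of activity into stable states of the recurrent dynamics [1]. If patterns are added without end, interference destroys all of them. Palimpsest models avoid this by weakening each trace as it ages [2,3].

Sparse networks of rate units can also hold a memory in a chaotic state [4], by the mechanism that produces chaos in random networks [5]. Pereira-Obilinovic, Aljadeff and Brunel [6] combined the two ingredients, using tanh units and exponential forgetting. In their phase diagram, a memory can start as a fixed point, become chaotic, and finally lose stability to the newest memory. Optimizing the forgetting time at one value of the gain gave a capacity of about 0.18, compared with about 0.9 without forgetting. Benedetti et al. [7] found a similar diagram for a learning rule inferred from data.

These results rest on a formal DMFT, a stationarity ansatz and numerical solutions. They leave open how far the capacity can be raised, whether chaos is needed to raise it, and how sparse the network must be.

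Our main result, Theorem 5, answers the first two questions. It gives the exact optimum over transfer functions and gains, shows that fixed points suffice to approach it, and shows that approaching it forces the oldest memory to be critical. Theorem 1 answers the third question. Theorems 2–4 connect the dynamics to the stationary states and order these states by age. Throughout, the network size tends to infinity before time does.

## II. MODEL

The input currents of $N$ neurons obey

$$\dot h_i=-h_i+\sum_{j\ne i}c_{ij}J_{ij}\phi(h_j)+I_i(t),\qquad J_{ij}=\frac AK\sum_{\mu\ge0}\Lambda(\mu/K)\,\eta_i^\mu\eta_j^\mu .\tag{1}$$

The $c_{ij}$ are Bernoulli variables with mean $K/N$, and the $\eta_i^\mu$ are uniform signs. All are independent. The gain $A$ is positive. We assume only that $K\to\infty$ and $K/N\to0$. Pattern $\mu$ has age $\mu/K$.

The *kernel* $\Lambda$ is continuous, strictly decreasing and integrable on $[0,\infty)$, with $\Lambda(0)=1$. We write

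$$\kappa=\int_0^\infty\Lambda^2,\qquad g^2=A^2\kappa .$$

The transfer function $\phi$ is odd, nondecreasing, nonconstant and $C^2$, with $|\phi|\le1$ and $\phi',\phi''$ bounded. We call it a *sigmoid* if also $\phi''<0$ on $(0,\infty)$. The model of [6] has $\phi=\tanh$ and $\Lambda(s)=e^{-s/\tau}$, so that $\kappa=\tau/2$.

To test retrieval, select distinct stored patterns $\xi^k=\eta^{\mu_k}$ with $\mu_k/K\to s_k$. The pattern $\xi^0$ is the target, of age $s=s_0$, and $\xi^1,\dots,\xi^n$ are competitors. Put $a_k=A\Lambda(s_k)$. The network starts from $h_i(0)=\sum_{k\ge1}\epsilon_k\xi_i^k$.

A *cue* is a bounded, piecewise continuous input $I_i(t)=I(t,\xi_i^0,\zeta_i)$ that vanishes after a finite time. The $\zeta_i$ allow for corrupted cues. They are i.i.d., take finitely many values, and are independent of the network. Let $m_k(t)$ be the limit in probability of the overlap $N^{-1}\sum_i\xi_i^k\phi(h_i(t))$, which exists by Theorem 1.

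**Definition.** Age $s$ is *retrievable* if there is a cue with the following property. For every finite list of competitors and all sufficiently small $\epsilon_k$, the overlap $m_0(t)$ tends to a positive limit and $m_k(t)\to0$ for $k\ge1$.

This formalizes the two requirements of [6]: a steady overlap, and stability against other memories. Individual neurons may fluctuate forever. The *capacity* is the supremum of the retrievable ages.

Below, $Z$ is a standard Gaussian variable, $\phi_w(y)=\mathbb E\phi(y+\sqrt wZ)$ denotes Gaussian smoothing, and $\|\cdot\|$ is the $L^2$ norm.

## III. DYNAMIC MEAN FIELD THEORY

### A. Formalism

Give neuron $i$ the label $\omega_i=(\xi_i^0,\dots,\xi_i^n,\zeta_i)$, and let $\omega$ have the same law. We represent the random part of the connectivity by an isometry into a Gaussian space, in the spirit of [8].

Start with $\mathcal F_0=\sigma(\omega)$ and $H_0=\{0\}$. At stage $l\ge0$, extend a linear isometry $U$ to $L^2(\mathcal F_l)$ by sending each new orthonormal basis vector to a fresh independent standard Gaussian. Call the image $H_{l+1}$, and set $\mathcal F_{l+1}=\sigma(\omega,H_{l+1})$. In the limit, $U$ maps $L^2(\bigvee_l\mathcal F_l)$ onto the Gaussian space $H=\overline{\bigcup_l H_l}$, which is independent of $\omega$. The projections $P_l$ onto $H_l$ satisfy

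$$P_{l+1}U=U\,\mathbb E[\,\cdot\mid\mathcal F_l].\tag{2}$$

The DMFT is the following ordinary differential equation in $\mathbb R^{n+1}\times H$:

$$\begin{gathered}h=b(t,\omega)+\sum_k\nu_k\xi^k+x,\qquad m_k=\mathbb E\,\xi^k\phi(h),\\ \dot\nu_k=-\nu_k+a_km_k,\qquad \dot x=-x+gU\phi(h).\end{gathered}\tag{3}$$

Here $\dot b=-b+I$. Initially $b=x=\nu_0=0$, and $\nu_k=\epsilon_k$ for $k\ge1$. The right side is Lipschitz, so there is a unique global solution. It satisfies $\|x(t)\|\le g$.

**Theorem 1.** Let $K\to\infty$ and $K/N\to0$. For any fixed $t_1,\dots,t_q$, the empirical law of $(\omega_i,h_i(t_1),\dots,h_i(t_q))$ converges weakly, in probability, to the law of $(\omega,h(t_1),\dots,h(t_q))$.

The proof is in Appendix A.

### B. Memory states

For $\nu,\sigma>0$, put $m=\mathbb E\phi(\nu+\sigma Z)$ and $\chi=\mathbb E\phi'(\nu+\sigma Z)$. For standard Gaussians $Z,Z'$ with correlation $r$, put

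$$f(r)=\frac{g^2}{\sigma^2}\,\mathbb E\,\phi(\nu+\sigma Z)\phi(\nu+\sigma Z').$$

Gaussian integration by parts gives $f'(r)=g^2\mathbb E\phi'(\nu+\sigma Z)\phi'(\nu+\sigma Z')\ge0$. By the Hermite expansion, $f$ is a power series with nonnegative coefficients. It is strictly convex on $[0,1]$ because $\phi$ is not affine, and $f(0)>0$. For $r\in[0,1]$,

$$f(r)=\frac{g^2}{\sigma^2}\,\mathbb E\,\phi_{\sigma^2(1-r)}(\nu+\sigma\sqrt rZ)^2.\tag{4}$$

A *memory state* of age $s$ is a triple $(\nu,\sigma,\rho)$ satisfying

$$\nu=A\Lambda(s)m,\qquad \ddot\rho=\rho-f(\rho),\qquad\rho(0)=1,\quad\dot\rho(0)=0,\tag{5}$$

and belonging to one of two types:

- a *fixed point*, for which $\rho\equiv\rho_1=1$ and $f'(1)\le1$;
- a *chaotic* state, for which $\rho(t)$ decreases to a limit $\rho_1\in[0,1)$.

These are the states considered in [6]. Their variance and long-lag covariance are $\sigma^2$ and $\sigma^2\rho_1$. One variational equation covers both types. Define

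$$R=\min_{0\le r\le1}\frac{2}{1-r^2}\int_r^1f(u)\,du,\tag{6}$$

where the expression equals $f(1)$ at $r=1$.

**Lemma 1.** The solution $\rho$ is of one of the two types if and only if $R=1$. In that case $\rho_1$ is the least fixed point of $f$ in $[0,1]$, and $f'(\rho_1)\le1$. The state is chaotic exactly when $f'(1)>1$, and then $f(1)>1$.

*Proof.* Let $P(r)=\int_r^1(f(u)-u)\,du$, so that $\dot\rho^2=2P(\rho)$. The expression in (6) is $1+2P(r)/(1-r^2)$.

If $f(1)=1$, then $\rho\equiv1$. By convexity, $P\ge0$ is equivalent to $f'(1)\le1$, and in that case $f(u)>u$ on $[0,1)$.

If $f(1)\ne1$, then $R=1$ means that $P\ge0$ and $P(r)=0$ for some $r<1$. Since $P'(0)<0$, this zero is interior, so $f(r)=r$. The strictly convex function $f(u)-u$ has integral zero on $[r,1]$. It is therefore positive on $[0,r)$, then negative, then positive up to and including 1. Hence $f'(r)<1<f'(1)$, $f(1)>1$, and $P>0$ on $(r,1)$. Thus $\rho$ decreases to $r$.

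Conversely, suppose $\rho$ decreases to $r\in[0,1)$. Then $f(r)=r$ and $P(r)=0$. The same sign pattern follows, and it gives $P\ge0$ on $[0,1]$. ∎

In a chaotic state, $\rho-\rho_1$ decays at rate $\sqrt{1-f'(\rho_1)}$. The equation $f'(\rho_1)=1$ therefore marks the *edge of chaos* from both sides.

### C. Selection and stability of memory states

The equation for $\rho$ also has periodic solutions, and constant solutions with $f'(1)>1$. The dynamics never selects them, and two-time stationarity need not be assumed.

**Theorem 2.** Suppose that a solution of (3) has $m_0(t)\to m>0$ and $m_k(t)\to0$ for $k\ge1$. Then there is a memory state of age $s$ such that

$$\nu_0(T)\to\nu,\qquad \mathbb E\,x(T)x(T+t)\to\sigma^2\rho(t)\qquad(T\to\infty).$$

Every retrievable age $s>0$ has a memory state with $A\chi\le1$.

The proof is in Appendix B. The equation $A\chi=1$ is the instability line of [6].

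## IV. DYNAMICS OF THE NETWORK WITH FORGETTING

In this section $\phi$ is a sigmoid.

### A. Transition to chaos

**Theorem 3.** There is a finite $s_c\ge0$ such that a memory state of age $s$ exists exactly when $s<s_c$, and this state is unique. If $s_c>0$, the following hold.

(a) The quantities $m,\nu,\sigma$ decrease strictly with age, while $\chi$ and $f'(1)$ increase strictly. All are continuous.

(b) There is $s_{\rm ch}\in[0,s_c]$ such that younger states are fixed points and older states are chaotic. There is a unique $s_{\rm inst}\in(0,s_c)$ at which $A\chi=1$.

(c) If $s<s'<s_c$ and the state of age $s'$ is chaotic, then $\rho_{s'}(t)<\rho_s(t)$ for every $t\in(0,\infty]$.

*Proof.* Gaussian smoothing preserves the class of odd functions that are positive on $(0,\infty)$, because $|y-y'|<y+y'$ for $y,y'>0$. By differentiation, it also preserves strict monotonicity on $(0,\infty)$ of even functions.

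Use the coordinates $z=\nu/\sigma$ and $\sigma$. For $r\in[0,1]$, let $k(y)=\sigma^{-1}\mathbb E\phi(\sigma y+\sigma\sqrt{1-r}Z)$. Then

$$f(r)=g^2\mathbb E\,k(z+\sqrt rZ)^2,\qquad f'(r)=g^2\mathbb E\,k'(z+\sqrt rZ)^2 .$$

On $(0,\infty)$, the function $k$ is positive and increasing, and $k'$ is positive and decreasing. Both decrease with $\sigma$ there, since $\phi(\sigma y)/\sigma$ and $\phi'(\sigma y)$ do. This gives the following strict monotonicities:

- $f(r)$, and hence $R$, increases with $z$ and decreases with $\sigma$;
- $f'(r)$, $\chi$ and $m/\nu=\int_0^1\chi(uz,\sigma)\,du$ decrease with both variables;
- $m$ increases with both variables.

In particular $\chi<m/\nu$.

At fixed $\nu$, the quantity $R$ decreases with $\sigma$. Since $f(0)\le R\le g^2/\sigma^2$, it runs from $\infty$ to 0. So $R=1$ has a unique solution $\sigma(\nu)$, which is continuous. We call this curve the *branch*.

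By the first monotonicity, any two points of the branch are ordered in the same way in $z$ and in $\sigma$. Both coordinates therefore increase with $\nu=z\sigma$. Hence $\nu/m$ increases along the branch, from a limit of at least $1/\phi'(0)$ to infinity. The equation $\nu/m=A\Lambda(s)$ now gives existence, uniqueness and (a).

Lemma 1 gives $s_{\rm ch}$. At $s=0$ we have $A\chi<Am/\nu=1$. As $s\uparrow s_c$ we have $\nu\to0$ and $\chi-m/\nu\to0$, so $A\chi\to1/\Lambda(s_c)>1$. This proves (b).

For (c), we may assume that both states are chaotic. The difference $d=f_{s'}-f_s$ is strictly increasing on $[0,1]$, by the monotonicity of $f'(r)$. At $r_0=\rho_s(\infty)$,

$$\int_{r_0}^1d=P_{s'}(r_0)\ge0 .$$

The mean of $d$ over $[r,1]$ increases strictly with $r$, so $P_{s'}>P_s>0$ on $(r_0,1)$. The time needed to reach a level $r>r_0$ is $\int_r^1(2P)^{-1/2}$, which is therefore strictly shorter for $s'$. Finally, equal limits would force $d(r_0)=0=\int_{r_0}^1d$, which is impossible. ∎

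### B. Retrieval

**Theorem 4.** Suppose $s_c>0$.

(a) No age $s>s_{\rm inst}$ is retrievable.

(b) Every age $s<\min(s_{\rm ch},s_{\rm inst})$ is retrievable, with $h(t)$ converging in $L^2$.

(c) Suppose $0<s_{\rm ch}<s_{\rm inst}$, and fix the competitors. There is $\delta>0$ such that each age in $(s_{\rm ch},s_{\rm ch}+\delta)$ has a cue for which, for all small $\epsilon_k$,

$$\liminf_{t\to\infty} m_0(t)>0,\qquad m_k(t)\to0\ \ (k\ge1),\qquad\limsup_{t\to\infty}\|\dot x(t)\|>0 .$$

Part (a) follows from Theorems 2 and 3. Parts (b) and (c) are proved in Appendix C. In case (c), the same network holds young memories at rest and older memories in activity that never comes to rest.

## V. OPTIMAL CAPACITY

### A. The optimal transfer function

Let $z>0$, and let $\psi$ be odd and nondecreasing. Define

$$m=\mathbb E\psi(z+Z),\quad\chi=\mathbb E\,Z\psi(z+Z),\quad Q=\mathbb E\psi(z+Z)^2,\quad V=\frac{m^2}{z^2Q},$$

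where we require $0<Q<\infty$. For Lipschitz $\psi$, we have $\chi=\mathbb E\psi'(z+Z)$. Call the pair $(z,\psi)$ *$\lambda$-feasible* if $z\chi\le\lambda m$, and set

$$\alpha(\lambda)=\sup\{V:(z,\psi)\text{ is }\lambda\text{-feasible}\}.\tag{7}$$

This problem reduces to two real parameters. Let $\pi_z$ be the law of $|z+Z|$. For $y_0>0$, define an odd function by

$$\psi_{z,y_0}(y)=\begin{cases}\tanh(zy)-cy,&0\le y\le y_0,\\ \tanh(zy_0)-cy_0,&y>y_0,\end{cases}\qquad c=\frac{\int_{y_0}^\infty[\tanh (zy)-\tanh (zy_0)]\,d\pi_z}{\int_{y_0}^\infty(y-y_0)\,d\pi_z}.\tag{8}$$

It is nondecreasing, and concave on $[0,\infty)$.

**Proposition 1.** The function $\alpha$ is positive and nondecreasing on $(0,1]$. It is at most 1 and tends to 1 as $\lambda\uparrow1$. For $\lambda<1$ it is left-continuous, and the following hold.

(a) The supremum is attained. Every maximizer is a positive multiple of a function (8) with $0<y_0<\infty$, and satisfies

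$$z\chi=\lambda m,\qquad\mathbb E\psi'(z+Z)^2=Q.\tag{9}$$

(b) Let $(z_j,\psi_j)$ be $\lambda_j$-feasible, with $m_j=1$, $\lambda_j\to\lambda$ and $\liminf V_j\ge\alpha(\lambda)$. Then a subsequence converges to a maximizer, with $\psi_j\to\psi$ almost everywhere, $\chi_j\to\chi$ and $Q_j\to Q$.

The proof is in Appendix D.

### B. Capacity and the edge of chaos

For a kernel $\Lambda$, define

$$s_\star=\sup\{s>0:\ \kappa<\Lambda(s)^2\,\alpha(\Lambda(s))\},\tag{10}$$

with $s_\star=0$ if the set is empty. By Proposition 1, $s_\star>0$ exactly when $\kappa<1$.

**Theorem 5 (main result).** The supremum of the capacity over all transfer functions and gains is $s_\star$. More precisely:

(a) Every memory state with $A\chi\le1$, chaotic or not, has age at most $s_\star$. No greater age is retrievable.

(b) For every $s'\in(0,s_\star)$ there are a sigmoid and a gain for which all ages below $s'$ are retrievable as fixed points.

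(c) Suppose $s_\star>0$. Take any sequence of transfer functions, gains and memory states with $A\chi\le1$ whose ages tend to $s_\star$. Then

$$A\chi\to1\qquad\text{and}\qquad f'(\rho_1)\to1 .$$

(d) If $s_\star>0$ and $\phi=\tanh$, then $\sup_A s_{\rm inst}<s_\star$.

*Proof.* (a) The idea is to absorb the temporal fluctuations into the transfer function. Given a memory state of age $s$, put $\lambda=\Lambda(s)$ and

$$z=\frac{\nu}{\sigma\sqrt{\rho_1}},\qquad\psi(y)=\phi_{\sigma^2(1-\rho_1)}(\sigma\sqrt{\rho_1}\,y).$$

This pair has the same $m$ as the state, and its $\chi$ is $\chi_\psi=\sigma\sqrt{\rho_1}\,\chi$. By (4), the identity $f(\rho_1)=\rho_1$ reads $g^2Q=\sigma^2\rho_1$. Together with $\nu=A\lambda m$, this gives

$$V=\frac{\kappa}{\lambda^2},\qquad\frac{z\chi_\psi}{\lambda m}=A\chi,\qquad\frac{\mathbb E\psi'(z+Z)^2}{Q}=f'(\rho_1).\tag{11}$$

So $A\chi\le1$ implies $\kappa\le\lambda^2\alpha(\lambda)$. The right side decreases strictly with age, and hence $s\le s_\star$. Theorem 2 gives the claim about retrieval.

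(b) Let $\lambda=\Lambda(s')$. Take a maximizer $(z,\psi)$ of (7), scaled so that $|\psi|\le1$, and choose $A=z/(\lambda m)$. Then $g^2Q=\kappa/(\lambda^2\alpha(\lambda))<1$. The function

$$F(\theta)=\mathbb E\,\psi_{1-\theta}(z+\sqrt\theta Z)^2\tag{12}$$

is convex on $[0,1]$ by the Hermite expansion, with $F(0)>0$ and $F(1)=Q$. So some $\theta\in(0,1)$ satisfies $g^2F(\theta)=\theta$ and $g^2F'(\theta)<1$.

Take $\phi=\psi_{1-\theta}$. This is a sigmoid, because $\psi''$ is a nonzero odd measure that is nonpositive on $(0,\infty)$. With $\nu=z$ and $\sigma^2=\theta$, we have $f(r)=g^2F(\theta r)/\theta$. Thus $f(1)=1$, $f'(1)<1$ and $\nu=A\lambda m$, while (9) gives $A\chi=1$. Hence $s'=s_{\rm inst}\le s_{\rm ch}$, and Theorem 4(b) applies.

(c) Let $\lambda=\Lambda(s_\star)$. Left-continuity of $\alpha$ and (10) give $\kappa/\lambda^2\ge\alpha(\lambda)$. By (11), Proposition 1(b) applies to every subsequence of the associated pairs, once they are normalized to $m=1$.

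Along a further subsequence that converges, the first identity in (9) gives $A\chi\to1$. The second identity and lower semicontinuity of the Dirichlet integral give $\liminf f'(\rho_1)\ge1$. Lemma 1 supplies the opposite bound.

(d) For tanh, the function $\psi$ in (a) is proportional to the centered distribution function of $pL+qZ$. Here $L$ is an independent logistic variable and $p,q\ge0$. Along a subsequence, $(p,q)$ tends to zero, to a finite nonzero point, or to infinity. A nonzero finite limit of multiples of such functions is accordingly a sign function, analytic, or linear. None of these has the form (8). By the proof of (c), the ages cannot approach $s_\star$. ∎

### C. Optimal forgetting kernels

**Corollary.** (a) For exponential forgetting, the optimum over transfer functions, gains and forgetting times is

$$s_{\exp}=\sup_{z,y_0>0}\frac{2\chi^2}{Q}\ln\frac{m}{z\chi},\tag{13}$$

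where $m,\chi,Q$ are evaluated on (8).

(b) Every log-convex kernel has $s_\star\le s_{\exp}$. This includes power laws and mixtures of exponentials.

(c) The supremum of $s_\star$ over all kernels is 1. It is approached by online linear rules with finitely many variables per synapse.

*Proof.* (a) With $\lambda=e^{-s/\tau}$, the condition in (10) becomes $s<2\lambda^2\alpha(\lambda)\ln(1/\lambda)$. A pair with $z\chi=\lambda m$ has $\lambda^2V=\chi^2/Q$. Now apply Proposition 1(a).

(b) Let $0<s<s_\star$ and $\lambda=\Lambda(s)$. A supporting line of $\ln\Lambda$ at $s$ gives $\Lambda(u)\ge\beta e^{-u/\tau}$ for all $u\ge0$, with equality at $u=s$. Here $\tau>0$ and $\beta\le1$. Therefore

$$\tau/2\le\kappa/\beta^2<(\lambda/\beta)^2\alpha(\lambda)\le e^{-2s/\tau}\alpha(e^{-s/\tau}),$$

and so $s\le s_{\exp}$.

(c) The bounds $\kappa\ge s\Lambda(s)^2$ and $\alpha\le1$ give $s_\star\le1$.

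For the converse, give each synapse variables $J^{(1)},\dots,J^{(q)}$, and let its efficacy be their sum. Add each Hebbian increment to $J^{(1)}$. Between presentations, run $\tau\dot J^{(l)}=J^{(l-1)}-J^{(l)}$ for a time $1/K$, with $J^{(0)}=0$. This produces the kernel

$$\Lambda_q(s)=e^{-s/\tau}\sum_{l=0}^{q-1}\frac{(s/\tau)^l}{l!}.$$

Fix $s<\ell<1$ and take $\tau=\ell/q$. Then $\kappa\le\int\Lambda_q=\ell$, while $\Lambda_q(s)\to1$ by the law of large numbers. Since $\alpha(\lambda)\to1$ as $\lambda\uparrow1$, we get $s_\star\ge s$ for large $q$. ∎

A rough numerical evaluation, which is not certified and is used in no proof, puts the maximum in (13) at about 0.176, near $z=1.0$, $y_0=0.6$ and $\tau=0.57$. This agrees to two digits with the value in [6]. For exponential forgetting, the gain from redesigning the neuron thus appears to be small, and substantial gains must come from the synapse. A similar evaluation gives about 0.25 already for $q=2$.

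## VI. DISCUSSION

The capacity is limited by interference from all stored patterns and by competition from the newest one. Equation (7) balances the two exactly. Chaos acts on this balance only as a Gaussian smoothing of the transfer function. At the optimum, neither more nor less smoothing helps, and this is the criticality condition in (9).

### A. Relation with other chaotic networks

The mechanical form of (5) is due to Sompolinsky, Crisanti and Sommers [5]. Versions with a nonzero mean input appear in [4,6,9,10], and the selection among their solutions is studied by physics methods in [11]. Formula (6) is what allows us to prove uniqueness and age ordering on the chaotic branch. For static solutions, the monotonicity argument resembles the Latała–Guerra uniqueness lemma for the Sherrington–Kirkpatrick model [12]. Computational benefits of the edge of chaos have long been discussed for input-driven networks [13]. Here criticality is a necessary consequence of optimal storage.

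### B. Relation with other palimpsest networks

General forgetting kernels go back to Mézard, Nadal and Toulouse [2], and Derrida and Nadal [3] studied forgetting in diluted binary networks. Synapses with several internal variables were developed in [14,15]. Meilijson and Ruppin [16] obtained a slanted sigmoid as the optimal signal for two steps of retrieval. The unsaturated part of (8) has a related shape, but here the slant comes from competition with the newest memory. Our bounds concern unbiased binary patterns and do not apply to the different coding and learning rule of [7].

### C. Network sparsity

The classical exact solution for diluted networks assumes $K\ll\ln N$ [17], although formal generating-functional calculations use only $K/N\to0$ [18]. The simulations in [6] suggested that the DMFT capacity requires extreme sparsity. By Theorem 1, discrepancies on bounded time intervals vanish as $N\to\infty$ for every diverging $K=o(N)$. A recent rigorous limit for nonlinear rate networks [19] treats noisy dynamics with independent sub-Gaussian couplings. Here there is no dynamical noise, and the couplings are sparse and dependent.

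### D. Predictions and open questions

Ref. [6] predicted stronger and faster fluctuations for older memories. Theorem 3(c) sharpens this: normalized autocorrelation curves of different ages never cross, whatever the sigmoid and the kernel.

Several points remain open. We have not proved that the overlap converges throughout the chaotic range, so for a fixed transfer function the capacity is determined exactly only when $s_{\rm inst}\le s_{\rm ch}$. Theorem 5 is unaffected, because its lower bound uses fixed points. We identify chaos by a decaying autocovariance and prove nothing about Lyapunov exponents. Persistently oscillating overlaps and times that grow with $N$ lie outside our definition of capacity.

## APPENDIX A: PROOF OF THEOREM 1

For vectors, write $\langle u,v\rangle=N^{-1}\sum_iu_iv_i$, $\|v\|^2=\langle v,v\rangle$ and $\|v\|_\wedge=\|\min(|v|,1)\|$. Error terms $o(1)$ are in probability. Set $J_{ii}=0$, and split $W=(c_{ij}J_{ij})$ as $W=X+M^0+M$, where

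$$X_{ij}=(c_{ij}-K/N)J_{ij},\qquad M^0v=\sum_kA\Lambda(\mu_k/K)\,\xi^k\langle\xi^k,v\rangle .$$

By Khintchine's inequality, each moment of $\sqrt KJ_{ij}$ is bounded.

**1. Matrix estimates.** Group the patterns in batches of $N$. An $N\times N$ sign matrix has squared operator norm $O(N)$, both in expectation and with high probability. The largest kernel weights of the batches after the first sum to at most $(K/N)\int\Lambda$, and the omitted diagonal is $O(K/N)$. Hence $\|M\|_{\rm op}\le C$ with high probability.

The matrix $M$ is independent of the labels, and distinct entries in a row are orthogonal in $L^2$. Thus, for uniformly bounded vectors $v$ that depend only on the labels,

$$\mathbb E\sum_{ij}M_{ij}^2=O(K),\qquad\mathbb E\|Mv\|^2=O(K/N).\tag{A1}$$

Let $S_{ij}=KJ_{ij}^2-g^2$. Up to a matrix of operator norm $o(N)$, this equals the zero-diagonal matrix

$$S^0_{ij}=\sum_{\mu<\mu'}w_{\mu\mu'}\,\eta_i^\mu\eta_i^{\mu'}\eta_j^\mu\eta_j^{\mu'},\qquad w_{\mu\mu'}=\frac{2A^2}{K}\Lambda(\mu/K)\Lambda(\mu'/K).$$

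Orthogonality gives $\mathbb E\operatorname{tr}(S^0)^4\le N^4\sum w_{\mu\mu'}^4+O(N^3)=o(N^4)$. Therefore

$$\|S\|_{\rm op}=o(N).\tag{A2}$$

We claim that, uniformly over $v\in[-2,2]^N$,

$$\|Xv\|_\wedge+\|Wv\|_\wedge\le C\|v\|+o(1).\tag{A3}$$

Entries of $X$ with $|J_{ij}|>K^{-1/4}$ have expected total absolute value $O(NK^{-1/4})$. They contribute $o(1)$ to $\langle u,Xv\rangle$, uniformly over $u,v\in[-1,1]^N$.

For the other entries, condition on the patterns. Let $B_p=\{u\in[-1,1]^N:\|u\|\le p\}$, and fix $p,q>0$. For $u\in B_p$ and $v\in B_q$, the variance of $N\langle u,Xv\rangle$ is at most $N(g^2p^2q^2+o(1))$, by (A2). Bernstein's inequality then bounds the probability of $\langle u,Xv\rangle>4gpq$ by $e^{-(8-o(1))N}$.

Each $B_p$ is a symmetric convex body, so it has a $1/4$-net in its own norm with at most $9^N$ points. The supremum of a bilinear form is at most twice its maximum on such nets. Since $81<e^8$, a union bound over the nets and over an arbitrarily fine finite grid of $(p,q)$ gives

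$$\langle u,Xv\rangle\le8g\|u\|\|v\|+o(1)$$

uniformly on the cube. Choose $u$ to be $Xv$ clipped to $[-1,1]$. Then $\|u\|^2\le\langle u,Xv\rangle$, and (A3) follows.

**2. Discretization.** Put $r(t)=\int_0^te^{t'-t}\phi(h(t'))\,dt'$. Then

$$h=\tilde b+Wr,\qquad\dot r=-r+\phi(\tilde b+Wr),$$

where $\tilde b(t,\omega_i)$ collects the cue and the initial condition. The limit (3) has the same form, with $W$ replaced by the map $\mathsf r\mapsto gU\mathsf r+\sum_ka_k\xi^k\,\mathbb E\xi^k\mathsf r$.

Euler's scheme with step $\delta\le1$ stays in $[-1,1]^N$. By (A3) and Gronwall's lemma, its error on a bounded time interval is $O(\delta)+o(1)$. The same holds in $L^2$ for the limit. It therefore suffices to compare the two Euler schemes $r^l$ and $\mathsf r^l$ at fixed $\delta$.

We prove the following by induction on $j$.

> For every bounded Lipschitz $G$, the vector $G_i=G(\omega_i,(Xr^0)_i,\dots,(Xr^j)_i)$ satisfies $\|MG\|\to0$ and $\langle1,G\rangle\to\mathbb E\,G(\omega,gU\mathsf r^0,\dots,gU\mathsf r^j)$.

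For $j=0$ we have $r^0=0$, so this follows from (A1) and the law of large numbers.

Assume the statement for $j-1$. Successively for $l\le j$, the vector $r^l$ is then within $o(1)$ of the bounded Lipschitz function of $(\omega,Xr^0,\dots,Xr^{l-1})$ that defines $\mathsf r^l$. Indeed, at each earlier step $Mr$ vanishes and the overlaps in $M^0r$ converge. Consequently, for $l,l'\le j$,

$$\|Mr^l\|\to0,\qquad\langle\xi^k,r^l\rangle\to\mathbb E\xi^k\mathsf r^l,\qquad\langle r^l,r^{l'}\rangle\to\mathbb E\,\mathsf r^l\mathsf r^{l'}.\tag{A4}$$

**3. Removing a block.** Divide the neurons into $L$ blocks of nearly equal size, and fix one block $B$. For $\gamma\in[-1,1]^{B\times\{0,\dots,j\}}$, let $r^l[\gamma]$ be the scheme with the coordinates in $B$ clamped to $\gamma$. It is measurable with respect to the $\sigma$-field $\mathcal G_B$ generated by the patterns, the labels and the rows of $(c_{ii'})$ outside $B$. The true trajectory is $r[\gamma]$ with $\gamma=r|_B$. By (A3), uniformly in $\gamma$ and $\gamma'$,

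$$\|r^l[\gamma]-r^l[\gamma']\|\le CL^{-1/2}\|\gamma-\gamma'\|_\infty+o(1),\tag{A5}$$

where $C$ does not depend on $L$.

Fix $\theta\in(0,1)$ and a $\theta$-net of at most $(3/\theta)^{(j+1)|B|}$ values of $\gamma$. For a point of the net, let $d=r^l[\gamma]-r^l[0]$. Given $\mathcal G_B$, the variables $(Xd)_i$ with $i\in B$ are independent and centered. On the $\mathcal G_B$-measurable event that $\|d\|^2\le C/L$ and $\|S\|_{\rm op}/N$ is small enough, their average variance is at most $C'/L$. The inequalities of Chebyshev and Chernoff give

$$\mathbb P\big(\#\{i\in B:|(Xd)_i|>\theta\}\ge\theta|B|\ \big|\ \mathcal G_B\big)\le\Big(\frac{eC'}{L\theta^3}\Big)^{\theta|B|}.$$

For $L$ large in terms of $\theta$, this survives the union bound over the net and over $l$. Use the net point nearest to $r|_B$, and control the remaining difference by (A3) and (A5). We obtain

$$\frac1{|B|}\sum_{i\in B}\min\{1,|(Xr^l)_i-(Xr^l[0])_i|^2\}\le C\theta+o(1).$$

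Replacing $Xr^l$ by $Xr^l[0]$ on every block therefore changes $G$ into a vector $\tilde G$ with $\|G-\tilde G\|\le C\sqrt\theta+o(1)$.

**4. Gaussian approximation.** Given $\mathcal G_B$, the vectors $((Xr^l[0])_i)_{l\le j}$ with $i\in B$ are independent, and each is a sum of independent centered terms. The sum of the third absolute moments of these terms has expectation $O(K^{-1/2})$. By (A2), (A4) and (A5), the covariances differ from $g^2\mathbb E\,\mathsf r^l\mathsf r^{l'}$ by $O(L^{-1/2})+o(1)$ on average over $B$.

Let $\bar G_i$ be the conditional mean of $G(\omega,gU\mathsf r^0,\dots,gU\mathsf r^j)$ given $\omega=\omega_i$. By Lyapunov's central limit theorem, $\mathbb E[\tilde G_i\mid\mathcal G_B]-\bar G_i$ tends to zero in mean square over $B$, as $N\to\infty$ and then $L\to\infty$.

The centered part of $\tilde G$ on $B$ has conditionally independent bounded entries. Its average vanishes, and its image under $M$ has conditional mean squared norm at most $CN^{-1}\sum M_{ii'}^2=o(1)$. Finally, $\|M\bar G\|\to0$ by (A1), and $\langle1,\bar G\rangle$ has the required limit. Letting $N\to\infty$, then $L\to\infty$, then $\theta\to0$ completes the induction. With (A4), this proves the theorem. ∎

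## APPENDIX B: PROOF OF THEOREM 2

**1. The variance converges.** By (3), $b\to0$, $\nu_0\to\nu=a_0m$, and $\nu_k\to0$ for $k\ge1$. Each limit point $\sigma$ of $\|x(t)\|$ solves $\mathbb E\phi(\nu+\sigma Z)=m$. The left side is analytic in $\sigma>0$ and tends to zero at infinity, so it cannot equal $m$ on an interval. The set of limit points is connected, and hence is a single point. This point is positive, because $\mathbb E[x(t)\,U\xi^0]\to gm$.

**2. Correlations between distant times.** By (2),

$$P_{l+1}\dot x=-P_{l+1}x+gU\phi_{\|x\|^2-\|P_lx\|^2}\Big(b+\sum_k\nu_k\xi^k+P_lx\Big).$$

By induction, each $P_lx(t)$ converges in norm. Write the squared norm of its limit as $\sigma^2r_l$. Then $r_0=0$, and (4) gives $r_{l+1}=f(r_l)$. So $r_l$ increases to the least fixed point $r_*\in(0,1]$ of $f$.

Since $x(t)$ is bounded and $\bigcup_lH_l$ is dense, $x(t)$ converges weakly to a vector of squared norm $\sigma^2r_*$. With $C(t,t')=\sigma^{-2}\mathbb E\,x(t)x(t')$, it follows that

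$$\lim_{t'\to\infty}\lim_{t\to\infty}C(t,t')=r_*.\tag{B1}$$

**3. Stationarity.** Extend $f$ by constants outside $[-1,1]$. As $\min(t,t')\to\infty$,

$$(1+\partial_t)(1+\partial_{t'})C=f(C)+o(1).\tag{B2}$$

The velocity $\dot x$ is bounded and Lipschitz, so the translates $C(T+\cdot,T+\cdot)$ are precompact in $C^1_{\rm loc}$. Any limit $C_\infty$ solves (B2) without error. On the diagonal it attains its maximum 1, so its gradient vanishes there.

Let $\rho$ solve the differential equation in (5). The function $\Theta=e^{t+t'}[C_\infty-\rho(t-t')]$ vanishes with its gradient on the diagonal, and $|\partial_t\partial_{t'}\Theta|\le\operatorname{Lip}(f)|\Theta|$. Thus, for $t\ge t'$,

$$|\Theta(t,t')|\le\operatorname{Lip}(f)\iint_{t'\le u'\le u\le t}|\Theta(u,u')|\,du\,du' .$$

Iterating gives $\Theta=0$. Hence $C(T,T+t)\to\rho(t)$ locally uniformly, and $\rho$ is positive definite.

**4. Selection.** If $\dot\rho$ has no positive zero, then $\rho$ decreases to a limit. This limit is nonnegative by positive definiteness, so we have a chaotic memory state.

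Otherwise, by time reversal, $\rho$ has a period $L>0$. This includes the constant case. Then $\|x(t+L)-x(t)\|\to0$. Let $C^+(t,t')$ and $C^-(t,t')$ be the maximum and minimum of $C$ on $[t,t+L]\times[t',t'+L]$. Integrating (B2) gives

$$C(t,t')=\int_0^t\!\!\int_0^{t'}e^{-u-u'}f\big(C(t-u,t'-u')\big)\,du'\,du+o(1).$$

Asymptotic periodicity and monotonicity of $f$ now imply

$$C^+\le f(C^+)+o(1),\qquad C^-\ge f(C^-)-o(1).\tag{B3}$$

Fix a large $t'$ and let $t$ run from $t'$ to infinity. By (B1), $C^+$ moves continuously from near 1 to near $r_*$. So (B3) forces $f(r)\ge r$ on $[r_*,1]$.

Likewise, $C^-$ moves from near $\min\rho$ to near $r_*$. Since $f(r)>r$ on $[0,r_*)$, (B3) forces $\min\rho\ge r_*$.

Hence $\ddot\rho\le0$ everywhere, and the periodic function $\rho$ is constant. Then $f(1)=1$ and $f(r)\ge r$ on $[0,1]$, so $f'(1)\le1$. This is a fixed-point memory state.

**5. Stability.** For $k\ge1$, the variable $\tilde h=h-\nu_k\xi^k$ is independent of $\xi^k$. Therefore

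$$\dot\nu_k=(a_k\chi_k(t)-1)\nu_k,\qquad\chi_k(t)=\frac12\int_{-1}^1\mathbb E\phi'(\tilde h+u\nu_k)\,du.\tag{B4}$$

Take the newest pattern as the only competitor, with $\epsilon_1\ne0$ small. Then $a_1=A$, $\chi_1(t)\to\chi$, and $\nu_1$ never vanishes. Its convergence to zero requires $A\chi\le1$. ∎

## APPENDIX C: PROOF OF THEOREM 4(b,c)

**1. Equilibria in $H$.** Consider a point $(\nu,\sigma)$ of the branch with $f(1)=1$, $f'(1)\le1$ and $A\chi<1$. We use an iteration of the type introduced by Bolthausen [20]:

$$x^0=\sigma U\xi^0,\qquad x^{l+1}=gU\phi(\nu\xi^0+x^l).$$

All iterates have norm $\sigma$ and nonnegative correlation with $x^0$. For $l'\ge l$, the correlation of $x^l$ and $x^{l'}$ is therefore at least $f^{\circ l}(0)$, which increases to 1. So the iterates converge to a solution of $x^*=gU\phi(h^*)$, where $h^*=\nu\xi^0+x^*$. By Dini's theorem the convergence is locally uniform in $\nu$, so $x^*$ is continuous in $\nu$. This gives an equilibrium of (3) for $a_0=\nu/m$.

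**2. A Lyapunov function.** We use cues proportional to $\xi^0$ and absorb $b$ into $\nu_0$. Put $v=\|x\|^2$, $D=\|x-x^*\|^2$ and $e=\|\dot x\|^2$. Since $U$ is an isometry, expanding $\|x+\dot x\|^2$ and $\|x-x^*+\dot x\|^2$ gives

$$\dot v=-v+g^2\mathbb E\phi(h)^2-e,\qquad\dot D=-D+G-e,\qquad G=g^2\|\phi(h)-\phi(h^*)\|^2.\tag{C1}$$

Let $y=(\nu_0-\nu,\,v-\sigma^2,\,\nu_1,\dots,\nu_n)$. Without input, $\dot y=\mathbf F(y)-e\,\mathbf e_v$. Here $\mathbf F$ is $C^1$ with $\mathbf F(0)=0$, and $\mathbf e_v$ is the second coordinate vector. The Jacobian at zero consists of the diagonal entries $a_k\chi-1<0$ for $k\ge1$, and the block

$$\begin{pmatrix}a_0\chi-1&\tfrac12a_0\mathbb E\phi''\\[2pt]2g^2\mathbb E\phi\phi'&g^2\partial_v\mathbb E\phi^2-1\end{pmatrix}.$$

The averages are taken at $\nu+\sqrt vZ$ with $v=\sigma^2$. The proof of Theorem 3 determines the signs:

- The top left entry is negative, because $\chi<m/\nu$.
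- The top right entry is negative and the bottom left entry is positive, by the smoothing property of odd functions.
- The bottom right entry is nonpositive, because $f(1)$ decreases with $\sigma$ at fixed $\nu$.

The block thus has negative trace and positive determinant. So there is a Euclidean norm $|\cdot|_*$ in which the flow of $\mathbf F$ contracts near zero, at some rate $c_1>0$. Scale this norm so that $|\mathbf e_v|_*=1$.

The quantity $G$ depends only on $(y,D)$. At fixed $D$, Gaussian differentiation gives

$$\partial_{\nu_k}G=2g^2\mathbb E\,\xi^k\phi'(h)[\phi(h)-\phi(h^*)],$$

$$\partial_vG=g^2\mathbb E\big\{\phi'(h)[\phi'(h)-\phi'(h^*)]+\phi''(h)[\phi(h)-\phi(h^*)]\big\}.$$

Both are $O(|y|+\sqrt D)$, and the segment from $(0,D)$ to $(y,D)$ consists of valid covariances. Also $f'(1)\le1$ and $f''\ge f''(1/2)>0$ on $[1/2,1)$. So, for small $D$,

$$G(0,D)=2\sigma^2\Big[1-f\Big(1-\frac{D}{2\sigma^2}\Big)\Big]\le D-c_2D^2 .$$

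Let $\mathcal E=D+|y|_*$. In its upper right derivative, the term $-e$ from (C1) absorbs the contribution of $e$ to $|y|_*$. Allowing $a_0$ to differ slightly from $\nu/m$, we obtain positive constants $c_3,C,\mathcal E_0$ such that

$$\dot{\mathcal E}\le-c_3\mathcal E^2+C|a_0-\nu/m|\qquad\text{whenever }\mathcal E\le\mathcal E_0.\tag{C2}$$

The norm can be obtained from the Lyapunov equation, so it can be chosen continuously in $\nu$. The constants are then uniform on compact sets of such branch points, including a point with $f'(1)=1$.

**3. The cue.** First let all $\epsilon_k=0$. Use the input to hold $\nu_0$ at a large value $\nu$. Since $\phi'$ vanishes at infinity and Gaussian $L^4$ and $L^2$ norms are equivalent, the map $x\mapsto gU\phi(\nu\xi^0+x)$ contracts the ball $\|x\|\le g$. Thus $x(t)$ approaches $x^*(\nu)$.

Next, the deterministic input $(a'-a_0)m_0(t)\xi^0$ reproduces the autonomous dynamics with coefficient $a'$. By Theorem 3's monotonicities, step 2 applies at every branch point between $\nu$ and the target. By (C2), the corresponding equilibria attract neighborhoods of uniform size. Finitely many small decreases of $a'$, each held long enough, therefore bring the state into the basin of the target. The cue is then switched off.

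For any list of competitors, this trajectory eventually has $\mathcal E<\mathcal E_0$. By continuous dependence, so does the trajectory with small $\epsilon_k$. Now (C2) gives $\mathcal E\to0$, which proves (b).

**4. Beyond the transition.** Center $\mathcal E$ at the state of age $s_{\rm ch}$, which has $f'(1)=1$ and $A\chi<1$. Choose $\mathcal E_1\le\mathcal E_0$ so small that, on $\{\mathcal E\le\mathcal E_1\}$, the overlap $m_0$ is bounded away from zero and each $A\chi_k$ is bounded above by a constant less than 1.

For $s-s_{\rm ch}$ small, (C2) makes this set invariant, and step 3 supplies a cue that reaches its interior. Then $\liminf m_0>0$, and (B4) gives $m_k\to0$.

Suppose that $e(t)\to0$. The perturbed field $\mathbf F$ still contracts and has a zero near the origin, so $y$ converges to that zero. The overlap then converges, and (C1) gives $f(1)=1$ at the limit. But by Theorems 2 and 3 the limit is the chaotic state of age $s$, for which $f(1)>1$. This contradiction proves (c). ∎

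## APPENDIX D: PROOF OF PROPOSITION 1

Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\pi_z)$, and let $u(y)=\tanh(zy)$. Folding the Gaussian density onto $(0,\infty)$ gives

$$m=\langle\psi,u\rangle,\qquad\chi=\langle\psi,y\rangle-zm,\qquad Q=\langle\psi,\psi\rangle .$$

Feasibility thus reads

$$B(\psi):=\frac{\langle\psi,y\rangle}{\langle\psi,u\rangle}\le\beta:=z+\frac\lambda z .$$

The ratio $y/u(y)$ is strictly increasing. By Chebyshev's association inequality, $B(\psi)\ge B(\operatorname{sign})$, with equality only for multiples of the sign function. For that function,

$$\frac{z\chi}{m}=\frac{ze^{-z^2/2}}{\int_0^ze^{-y^2/2}\,dy}.\tag{D1}$$

This tends to 1 as $z\to0$ and to 0 as $z\to\infty$. In particular $\alpha>0$. Monotonicity of $\alpha$ is immediate from (7).

By Cauchy–Schwarz,

$$V\le z^{-2}\langle u,u\rangle=z^{-2}\,\mathbb E\tanh(z^2+zZ)\le1 .$$

For $\psi=u$, we have $V\to1$ as $z\to0$, and $z\chi<m$ as for any sigmoid. Hence $\alpha(\lambda)\to1$ as $\lambda\uparrow1$.

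**1. Compactness.** Take a sequence as in (b). The bound $V\le z^{-2}$ keeps $z_j$ bounded. Feasibility of $\psi_j$ implies feasibility of the sign function, so (D1) keeps $z_j$ away from zero. Thus $Q_j$ is bounded, and the monotone functions $\psi_j$ are locally bounded.

Helly's theorem gives a convergent subsequence. The averages $m_j$ and $\chi_j$ converge by uniform integrability, and Fatou's lemma gives $Q\le\liminf Q_j$. The limit is feasible and has $V\ge\alpha(\lambda)$. It is therefore a maximizer, and $Q_j\to Q$. This proves (b) and the existence claim in (a).

**2. The shape of a maximizer.** This step is an isotonic projection. Fix $z$. Write $\hat\psi=\psi_{z,y_0}$ and $w=u-cy$. Strict concavity gives $0<c<u'(y_0)$.

The function $w-\hat\psi$ vanishes on $[0,y_0]$, has mean zero, and changes sign once, from positive to negative. Hence, for every nondecreasing $\psi$,

$$\langle\psi,w\rangle\le\langle\psi,\hat\psi\rangle,\tag{D2}$$

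with equality when $\psi$ is constant beyond $y_0$.

The quantity $B(\hat\psi)$ is continuous in $y_0$. It tends to $B(\operatorname{sign})$ as $y_0\to0$, and to $B(u)$ as $y_0\to\infty$. If $B(\operatorname{sign})<\beta<B(u)$, choose $y_0$ with $B(\hat\psi)=\beta$. Then

$$\langle\hat\psi,\hat\psi\rangle=(1-c\beta)\langle\hat\psi,u\rangle,\tag{D3}$$

so $1-c\beta>0$. Every feasible $\psi$ satisfies

$$(1-c\beta)\langle\psi,u\rangle\le\langle\psi,w\rangle\le\langle\psi,\hat\psi\rangle\le\|\psi\|\|\hat\psi\| .$$

So $\hat\psi$ is the unique optimizer at this $z$, up to scale. In the remaining cases the optimizer is the sign function, if $\beta=B(\operatorname{sign})$, or $u$, if $\beta\ge B(u)$.

**3. The sign function is not a maximizer.** For $\theta\in(0,1)$, the pair $(z/\sqrt\theta,\ \psi_{1-\theta}(\sqrt\theta\,\cdot))$ has the same $m$ and the same $z\chi$ as $(z,\psi)$. Its value is $\theta m^2/(z^2F(\theta))$, with $F$ as in (12). For the sign function,

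$$F'(\theta)=\frac{2e^{-z^2/(1+\theta)}}{\pi\sqrt{1-\theta^2}}\to\infty\qquad(\theta\uparrow1),$$

so slight smoothing increases the value.

Every maximizer therefore has $B(\operatorname{sign})<\beta$. Adding a small positive multiple of the sign function makes it strictly feasible, which proves left-continuity of $\alpha$.

**4. Criticality.** Let $(z,\psi)$ be a maximizer, normalized as in step 2. For $\psi=u$, put $c=0$ and $y_0=\infty$, so that (D3) still holds.

Now let $m,\chi,Q$ be the averages of $\psi,\psi',\psi^2$ at $z+\sqrt\theta Z$, with $\theta$ near 1. After rescaling the argument, the value is $\theta m^2/(z^2Q)$ and the constraint is still $z\chi\le\lambda m$. Let $Q_*$ be the value of $Q$ at the maximizer, and define

$$\mathcal L=\ln\frac{\theta m^2}{Q}+\frac{2c}{zQ_*}(\lambda m-z\chi).$$

By (D3), the derivative of $\mathcal L$ at the maximizer in an odd direction $k$ is

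$$\mathcal L'[k]=\frac{2}{Q_*}\langle w-\psi,k\rangle .$$

The heat equation and the identity $(\psi^2)''=2\psi'^2+2\psi\psi''$ give

$$\partial_\theta\mathcal L=1-\frac{\mathbb E\psi'(z+Z)^2}{Q_*}+\tfrac12\mathcal L'[\psi''].$$

The last term vanishes, because the finite measure $\psi''$ is supported where the continuous function $w-\psi$ is zero.

Let $k$ be the identity function clipped at a small level $y_1<y_0$. Then $B(k)<\beta$ and $\mathcal L'[k]=0$, and $\psi+tk$ is nondecreasing for small $|t|$. Since $B(k)\ne\beta$, there is a smooth $t(\theta)$ with $t(1)=0$ that keeps $\lambda m-z\chi$ constant. Along this feasible curve the value is stationary at $\theta=1$. Hence $\partial_\theta\mathcal L=0$, which is the second identity in (9).

Finally, $\psi=u$ would give $\mathbb E\psi'^2\le z\chi\le\lambda m=\lambda Q<Q$, contradicting that identity. So $0<y_0<\infty$ and $B(\psi)=\beta$, which is the first identity in (9). ∎

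## REFERENCES

[1] J. J. Hopfield, Proc. Natl. Acad. Sci. USA **79**, 2554 (1982).

[2] M. Mézard, J.-P. Nadal and G. Toulouse, J. Physique **47**, 1457 (1986).

[3] B. Derrida and J.-P. Nadal, J. Stat. Phys. **49**, 993 (1987).

[4] B. Tirozzi and M. Tsodyks, Europhys. Lett. **14**, 727 (1991).

[5] H. Sompolinsky, A. Crisanti and H.-J. Sommers, Phys. Rev. Lett. **61**, 259 (1988).

[6] U. Pereira-Obilinovic, J. Aljadeff and N. Brunel, *Forgetting leads to chaos in attractor networks*, arXiv:2112.00119; Phys. Rev. X **13**, 011009 (2023). Numerical values are quoted from the 2021 preprint.

[7] M. Benedetti, N. Brunel, E. Marinari and U. Pereira-Obilinovic, *Paradoxical increase of capacity due to spurious overlaps in attractor networks*, arXiv:2510.17593.

[8] G. Yang, *Tensor Programs III: Neural matrix laws*, arXiv:2009.10685.

[9] J. Kadmon and H. Sompolinsky, Phys. Rev. X **5**, 041030 (2015).

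[10] F. Mastrogiuseppe and S. Ostojic, Neuron **99**, 609 (2018).

[11] C. Martorell, R. Calvo, A. Annibale and M. A. Muñoz, *Dynamically selected steady states and criticality in non-reciprocal networks*, arXiv:2312.12039.

[12] M. Talagrand, *Mean Field Models for Spin Glasses*, Vols. I and II (Springer, 2011).

[13] N. Bertschinger and T. Natschläger, Neural Comput. **16**, 1413 (2004).

[14] S. Fusi, P. J. Drew and L. F. Abbott, Neuron **45**, 599 (2005).

[15] M. K. Benna and S. Fusi, Nat. Neurosci. **19**, 1697 (2016).

[16] I. Meilijson and E. Ruppin, *Optimal signalling in attractor neural networks*, Network **5**, 277 (1994).

[17] B. Derrida, E. Gardner and A. Zippelius, Europhys. Lett. **4**, 167 (1987).

[18] A. C. C. Coolen, *Statistical mechanics of recurrent neural networks II. Dynamics*, arXiv:cond-mat/0006011.

[19] J. Touboul, *Universality in randomly connected neural networks: old and new on a conjecture of Geman and Hwang*, arXiv:2610.38893.

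[20] E. Bolthausen, Commun. Math. Phys. **325**, 333 (2014).
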